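\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\med}{med}

\title{One Ordering Function Is Enough, at Relative-Entropy Rate $\eps^{1/3}$:\\
Sharp Limits of Gaussian Ordered Diffusion Kernels\\ on Closed Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Ordered Diffusion Kernels (ODKs) of Soulsby, J{\o}rgensen, Ghosh and Shahrezaei encode a drift by an ordering function and a speed. If these are fixed as the bandwidth $\eps$ tends to zero, the limiting drift is a scalar field times a gradient. We determine how much more a Gaussian ODK can express when its parameters may depend on $\eps$. We work on a closed manifold of dimension at least two, with a smooth drift $b$ and smooth, positive, isotropic noise. The error is the mean relative entropy per unit time between the local kernel that knows $b$ and the ODK. One global ordering function approximates every such drift with error $O(\eps^{1/3})$. No choice of measurable parameters improves this order if the Frobenius condition $b^\flat\wedge db^\flat=0$ fails anywhere. If it holds everywhere, the best error is $O(\sqrt{\eps\log(1/\eps)})$. A periodic orbit always forces an error of at least $c\sqrt\eps$. These bounds hold for continuous kernels and for transition matrices on point clouds that resolve the bandwidth. For continuous kernels and constant noise, the $\eps^{1/3}$ bounds also hold for the path law of the diffusion observed at multiples of $\eps$.
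\end{abstract}

\section{Introduction}

A diffusion kernel turns a point cloud into a Markov chain, and much of the theory of these kernels asks which stochastic differential equations (SDEs) the chain can imitate. Diffusion maps \cite{CL} produce the gradient drift determined by the sampling density, and target measure diffusion maps \cite{Banisch} allow other potentials. The local kernels of Berry and Sauer \cite{BS} produce any drift, but they take the whole vector field as input.

Soulsby et al.\ \cite{ODK} recently proposed a much smaller model, motivated by pseudotime in single-cell data. Their Ordered Diffusion Kernel (ODK) biases transitions towards larger values of an \emph{ordering function} $l$. They prove that its limiting drift is $(\tau/\kappa)\nabla l$, where $\tau$ and $\kappa$ are scalar fields. For rotational or cyclic dynamics they therefore replace $l$ by a function of two points, or by several ordering functions. In their inference schemes they fit $l$ or $\tau$, but not both.

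A kernel is, however, fitted and used at a positive bandwidth $\eps$, and its best parameters need not converge as $\eps\to0$. It is thus natural to ask how well the \emph{best} ODK with one ordering function approximates a given drift $b$. We answer this for Gaussian kernels and smooth coefficients on a closed manifold of dimension at least two, measuring error by mean relative entropy per unit time. The optimal error is always $O(\eps^{1/3})$. It has exactly this order if and only if the hyperplanes orthogonal to $b$ fail to be integrable somewhere. Otherwise it drops to $O(\sqrt{\eps\log(1/\eps)})$. Thus the restriction to gradient directions can be removed without enlarging the model, and we identify the price.

The closest earlier result is Alberti's Lusin theorem for gradients \cite{Alberti}: on a bounded domain, any Borel vector field agrees with the gradient of a $C^1$ function outside a set of arbitrarily small measure. Our construction starts from his idea of using affine functions on small cubes, and convergence without a rate is no surprise in view of it. Balogh \cite{Balogh} studied how regular such functions can be. The integrability obstruction is classical in thermodynamics \cite{Cara} and in utility theory \cite{Debreu}, and our lower bound uses the classical commutator loop that detects it. Matching bounds that balance a bulk error against the cost of interfaces go back, in the study of microstructure, to Kohn and M\"uller \cite{KM}. Recent work on snapshot data \cite{Guan,NM} addresses the separate question of which drifts are identifiable. We know of no earlier bound on the rate studied here.

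Two new ingredients are needed. The lower bound must cover parameters with no regularity and no uniform bounds, whose level sets may break or crowd together. We prove a transport inequality for level sets that tolerates both. In the upper bound, the Gaussian tail sees a jump of $l$ from a distance $\sqrt{\eps\log(1/\eps)}$, so the piecewise affine construction loses a logarithm. We remove it with a hierarchy of corrugated interfaces.

Section~\ref{sec:setup} fixes the assumptions. Section~\ref{sec:main} states the two main bounds and then treats integrable drifts, several ordering functions and path laws. Section~\ref{sec:examples} gives examples, and Appendix~\ref{app} contains the proofs.

\section{Problem Setup}\label{sec:setup}

\subsection{Sampling of the Data}

Throughout, $\M\subset\R^n$ is a smooth, compact, connected submanifold without boundary, of dimension $d\ge2$. We write $B(x,r)=\{y\in\M:\|y-x\|\le r\}$. The dynamics have generator $b\cdot\nabla+\frac12\sigma^2\Delta$, where $b$ is a smooth tangent vector field and $\sigma$ is a smooth positive function.

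Kernels are normalised against a measure $\nu=\nu_\eps$ on $\M$. We always assume that $\nu$ \emph{resolves the bandwidth}: there are a constant $C_0$ and radii $r_\eps=o(\sqrt\eps)$ such that
\begin{equation}\label{eq:resolve}
C_0^{-1}r^d\le\nu(B(x,r))\le C_0r^d\qquad(x\in\M,\ r_\eps\le r\le1).
\end{equation}
The volume measure satisfies \eqref{eq:resolve} and gives the continuous operators of \cite{ODK}. The transition matrices of \cite{ODK} correspond to $\nu=\frac1m\sum_{i=1}^mq(x_i)^{-1}\delta_{x_i}$, where the $x_i$ are independent samples from a density $q$. Suppose that $q$ is bounded above and away from zero. Chernoff's inequality and a union bound over a net of balls then give \eqref{eq:resolve} with $r_\eps=C(\log m/m)^{1/d}$, with probability tending to one. These matrices are therefore covered whenever $m\eps^{d/2}/\log m\to\infty$.

\subsection{Ordering Functions and Their Obstructions}

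Let $b^\flat$ be the $1$-form dual to $b$. A field $b=\theta\nabla l$ with $\theta$ and $l$ smooth has two properties. First, it is \emph{integrable}, by which we mean
\[
b^\flat\wedge db^\flat=0\quad\text{everywhere on }\M.
\]
This is automatic when $d=2$, and it reads $b\cdot\operatorname{curl}b=0$ when $d=3$. Second, it has no \emph{cycle}, that is, no closed Lipschitz curve $\Gamma$ with $\operatorname{ess\,inf}\,b(\Gamma)\cdot\dot\Gamma>0$. Indeed, $l$ would be strictly monotone along such a curve.

A non-constant periodic orbit is a cycle. Every nowhere-vanishing $b$ also has a cycle: by compactness some orbit segment of duration at least one nearly closes up, and a small $C^1$ perturbation closes it.

\section{Main Results}\label{sec:main}

Our target is the normalised local kernel of \cite{BS},
\[
Q_x(dy)\ \propto\ \exp\Big(-\frac{\|y-x-\eps b(x)\|^2}{2\eps\sigma(x)^2}\Big)\,\nu(dy).
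\]
We compare it with the ODK of \cite[Definition 3.1]{ODK} with the Gaussian profile $e^{-u/2}$. Expanding the squares in that definition, and dropping factors that do not depend on $y$, gives the following form.

\begin{definition}[Gaussian ODK and Its Error]
Let $l,\tau,\kappa,\rho$ be real Borel functions on $\M$, with $l$ bounded and $\kappa,\rho>0$. The associated ODK is the Markov kernel
\[
P_x(dy)\ \propto\ \exp\Big(-\frac{\|y-x\|^2}{2\eps\rho(x)^2}+\theta(x)\,l(y)\Big)\,\nu(dy),\qquad\theta=\frac{\tau}{\kappa\rho^2}.
\]
It is \emph{regular} if $l$ and $\tau$ are smooth, $\tau>0$, $\kappa\equiv1$ and $\rho=\sigma$. Its error and the optimal error are
\[
\mathcal E_\eps(P)=\frac1\eps\int_\M\KL(Q_x\|P_x)\,\nu(dx),\qquad\mathcal E_\eps^*=\inf_P\mathcal E_\eps(P).
\]
\end{definition}

One step represents a time $\eps$, so $\mathcal E_\eps$ is a relative entropy per unit time. Ignoring a nonzero drift altogether gives an error of order one. The parameters in the infimum may depend on $\eps$, $b$, $\sigma$ and $\nu$ in any way. All statements below hold for sufficiently small $\eps$. Unless stated otherwise, the constants $c,C>0$ depend only on $\M$, $b$, $\sigma$ and $C_0$.

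\begin{theorem}[One Ordering Function Is Enough]\label{thm:upper}
For every smooth drift $b$ there is a regular ODK with $\mathcal E_\eps(P)\le C\eps^{1/3}$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

We prove the converse for a smaller loss. Let $H(x)^2=\int(\sqrt{dQ_x}-\sqrt{dP_x})^2$ be the squared Hellinger distance, and put $\mathcal H_\eps(P)=\eps^{-1}\int H^2\,d\nu$. Since $H^2$ is at most the relative entropy in either direction, $\mathcal H_\eps\le\mathcal E_\eps$.

\begin{theorem}[The $\eps^{1/3}$ Barrier]\label{thm:lower}
If $b^\flat\wedge db^\flat\ne0$ at some point, then every ODK satisfies $\mathcal H_\eps(P)\ge c\,\eps^{1/3}$.
\end{theorem}
\begin{proof}See Appendices~\ref{app:local} and~\ref{app:lower}.\end{proof}

The exponent has a simple informal explanation. Make $l$ affine on cubes of side $R$, and switch the speed off within $\sqrt\eps$ of their faces. The squared drift error inside the cubes is about $R^2$, and the discarded volume is about $\sqrt\eps/R$. These balance at $R=\eps^{1/6}$. On the other side, a path orthogonal to $b$ that goes round a square of side $R$ returns displaced by about $R^2$ in the direction of $b$. A level set of $l$ that followed this path would return to the wrong place. The proof shows that no way of avoiding this is cheaper, in order, than cutting the level sets.

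\subsection{Integrable Drifts and Cyclic Orders}

Cycles are a main reason for the local ordering functions of \cite{ODK}. They turn out to be the milder of the two obstructions.

\begin{theorem}[Integrability and Cycles]\label{thm:cycle}
\leavevmode
\begin{enumerate}
\item[(i)] If $b$ is integrable, with or without zeros, then some regular ODK has $\mathcal E_\eps(P)\le C\sqrt{\eps\log(1/\eps)}$.
\item[(ii)] If $b$ has a cycle, then every ODK satisfies $\mathcal H_\eps(P)\ge c\sqrt\eps$ and $\eps^{-1}\|H^2\|_{L^\infty(\nu)}\ge c$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendices~\ref{app:other} and~\ref{app:local}.\end{proof}

The last inequality shows that the average over $x$ in Theorem~\ref{thm:upper} cannot be replaced by a supremum. The three theorems together give the following dichotomy.

\begin{corollary}
We have $\mathcal E^*_\eps\asymp\eps^{1/3}$ if and only if $b$ is not integrable. If $b$ vanishes nowhere, then
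\[
\lim_{\eps\to0}\frac{\log\mathcal E_\eps^*}{\log\eps}=\begin{cases}1/2&\text{if $b$ is integrable,}\\1/3&\text{otherwise.}\end{cases}
\]
\end{corollary}

\subsection{Several Ordering Functions}

The Gaussian multi-ordered kernel of \cite{ODK} replaces $\theta(x)l(y)$ by $\sum_{i=1}^k\theta_i(x)l_i(y)$. A second ordering function already passes the barrier of Theorem~\ref{thm:lower}, in every dimension.

\begin{proposition}\label{prop:multi}
For every smooth $b$ and every $k\ge1$, some kernel with $k$ ordering functions has $\mathcal E_\eps(P)\le C_k(\eps\log(1/\eps))^{k/(k+2)}$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:other}.\end{proof}

\subsection{Bridging Discrete and Continuous Time}

For constant noise, the local kernel can be replaced by the diffusion itself.

\begin{theorem}[Path Laws]\label{thm:path}
Let $\sigma$ be constant, let $\nu$ be the volume measure, and fix $T>0$ and any initial law. Let $\mathbb X_\eps$ be the law of $(X_{k\eps})_{0\le k\le T/\eps}$, where $X$ has generator $b\cdot\nabla+\frac12\sigma^2\Delta$. Let $\mathbb P_\eps$ be the law of an ODK chain with the same initial law and number of steps. Then, with constants that also depend on $T$:
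\begin{enumerate}
\item[(i)] some regular ODK satisfies $\KL(\mathbb X_\eps\|\mathbb P_\eps)\le C\eps^{1/3}$;
\item[(ii)] if $b$ is not integrable, every ODK satisfies $\KL(\mathbb X_\eps\|\mathbb P_\eps)\ge c\,\eps^{1/3}$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:path}.\end{proof}

By Pinsker's inequality, the two laws in (i) are within $O(\eps^{1/6})$ in total variation. An accurate fit by one ordering function and a free speed, even to whole trajectories, therefore does not show that the dynamics follow a gradient.

\section{Examples}\label{sec:examples}

\paragraph{A cyclic flow.} On the flat two-torus, \cite[Section 4.1]{ODK} uses a local ordering function for the drift $b=(2+\sin x_1)\partial_1$. This drift is integrable and has periodic orbits. With isotropic noise, the optimal error of one global ordering function lies between $c\sqrt\eps$ and $C\sqrt{\eps\log(1/\eps)}$.

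\paragraph{A twisted flow.} On the flat three-torus, $b=\cos x_3\,\partial_1+\sin x_3\,\partial_2$ has $b^\flat\wedge db^\flat=-dx_1\wedge dx_2\wedge dx_3$. Hence $\mathcal E^*_\eps\asymp\eps^{1/3}$.

\paragraph{A flow with a perfect pseudotime.} On the unit sphere in $\R^4$, let $b=\nabla x_4+a(-x_2,x_1,0,0)$ with $a\ne0$. The coordinate $x_4$ increases strictly along every non-constant orbit, while $(x_1,x_2)$ rotates. Here $b^\flat\wedge db^\flat=2a\,dx_4\wedge dx_1\wedge dx_2$, which is nonzero where $x_3\ne0$. So $\mathcal E^*_\eps\asymp\eps^{1/3}$, although one function orders all the orbits correctly.

\section{Conclusion}

On a closed manifold, a Gaussian ODK with one bandwidth-dependent ordering function approximates every smooth drift in mean relative entropy. The rate $\eps^{1/3}$ is always attainable, and it is optimal precisely for non-integrable drifts. Fitting the speed and the ordering together thus gives a model that can come arbitrarily close to dynamics which no fixed pair $(\tau,l)$ represents.

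\paragraph{Limitations:} These are approximation results. The constructions use $b$ and do not estimate it from snapshots. We treat only the Gaussian profile, isotropic noise and manifolds without boundary, and our constants depend on the dimensions. The lower bounds concern transition probabilities, and they do not exclude faster convergence of weaker quantities such as time marginals.

\paragraph{Future Directions:} For integrable drifts with a cycle, a factor $\sqrt{\log(1/\eps)}$ separates our bounds. We do not claim that Proposition~\ref{prop:multi} is sharp, and the optimal exponent for $k\ge2$ orderings remains open.

\begin{thebibliography}{99}
\bibitem{Alberti} G. Alberti. A Lusin type theorem for gradients. \emph{J. Funct. Anal.} 100 (1991), 110--118.
\bibitem{Balogh} Z. M. Balogh. Size of characteristic sets and functions with prescribed gradient. \emph{J. Reine Angew. Math.} 564 (2003), 63--83.
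\bibitem{Banisch} R. Banisch, Z. Trstanova, A. Bittracher, S. Klus and P. Koltai. Diffusion maps tailored to arbitrary non-degenerate It\^o processes. \emph{Appl. Comput. Harmon. Anal.} 48 (2020), 242--265.
\bibitem{BGV} N. Berline, E. Getzler and M. Vergne. \emph{Heat Kernels and Dirac Operators}. Springer, 1992.
\bibitem{BS} T. Berry and T. Sauer. Local kernels and the geometric structure of data. \emph{Appl. Comput. Harmon. Anal.} 40 (2016), 439--469.
\bibitem{Cara} C. Carath\'eodory. Untersuchungen \"uber die Grundlagen der Thermodynamik. \emph{Math. Ann.} 67 (1909), 355--386.
\bibitem{CL} R. R. Coifman and S. Lafon. Diffusion maps. \emph{Appl. Comput. Harmon. Anal.} 21 (2006), 5--30.
\bibitem{Debreu} G. Debreu. Smooth preferences. \emph{Econometrica} 40 (1972), 603--615.
\bibitem{Guan} V. Guan, J. Janssen, N. Lanzetti, A. Terpin, G. Schiebinger and E. Robeva. Gradient-flow SDEs have unique transient population dynamics. \emph{AISTATS}, 2026. arXiv:2505.21770.
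\bibitem{KM} R. V. Kohn and S. M\"uller. Surface energy and microstructure in coherent phase transitions. \emph{Comm. Pure Appl. Math.} 47 (1994), 405--435.
\bibitem{NM} N. D. Nguyen and V. Malysheva. Beyond gradient flow: identifiability and recovery from distribution snapshots. arXiv:2609.35060, 2026.
\bibitem{ODK} J. H. Soulsby, A. C. S. J{\o}rgensen, A. Ghosh and V. Shahrezaei. Ordered Diffusion Kernels. arXiv:2608.18019, 2026.
\end{thebibliography}

\appendix
\numberwithin{equation}{section}
\section{Proofs of Main Results}\label{app}

Put $h=\sqrt\eps$ and $\beta=b/\sigma^2$. The form $\omega=\beta^\flat$ satisfies $\omega\wedge d\omega=\sigma^{-4}b^\flat\wedge db^\flat$. Constants may change from line to line, but they never depend on $\eps$ or on the parameters of the ODK.

The density $dQ_x/d\nu$ is proportional to $\exp(-\|y-x\|^2/2h^2\sigma(x)^2+\beta(x)\cdot(y-x))$. Summing \eqref{eq:resolve} over dyadic shells shows that its normalising constant has order $h^d$, and that
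\begin{equation}\label{eq:Q}
\int\|y-x\|^k\,Q_x(dy)\le C_kh^k,\qquad\frac{dQ_x}{d\nu}\ge c_Kh^{-d}\ \text{ on }B(x,Kh),\qquad Q_x\big(\M\setminus B(x,\Lambda h)\big)\le h^{10}.
\end{equation}
Here $k$ and $K$ are any fixed positive numbers, and $\Lambda=A\sqrt{\log(1/h)}$ with $A$ a large constant.

\subsection{The Upper Bound}\label{app:upper}

All our constructions have $\rho=\sigma$, $\kappa=1$, $0\le\theta\le2$ and $|l|\le C$. It suffices to construct Borel functions $\theta$ and $l$. Indeed, they are bounded almost-everywhere limits, for any given finite measure, of smooth functions with $\theta>0$. For fixed $\eps$, the relative entropies then converge by dominated convergence.

\begin{lemma}\label{lem:tilt}
For such parameters, let $f_x(y)=\theta(x)(l(y)-l(x))-\beta(x)\cdot(y-x)$. Then
\[
\KL(Q_x\|P_x)\le\mathcal R(x):=\log\int\frac{dQ_x}{dP_x}\,dQ_x\le C\int_{B(x,\Lambda h)}f_x^2\,dQ_x+Ch^{10}.
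\]
In particular, $\mathcal R(x)\le Ch^2\|\beta(x)\|^2+Ch^{10}$ if $\theta(x)=0$.
\end{lemma}
\begin{proof}
The first inequality is Jensen's. Since $dP_x/dQ_x\propto e^{f_x}$, we have $\mathcal R(x)=\log\int e^{f_x}dQ_x+\log\int e^{-f_x}dQ_x$. As $|f_x|\le C$, these terms are at most $\pm\int f_x\,dQ_x+C\int f_x^2\,dQ_x$. Add the two bounds and use \eqref{eq:Q}.
\end{proof}

Extend $\beta$ to a compactly supported smooth field on $\R^n$. Put $R=h^{1/3}$ and $A_1=1+n\operatorname{Lip}(\beta)$. The next lemma joins two affine functions across a thin shell. Inside the shell, the level sets are gathered into a few tilted layers, across which $\nabla l$ is large and $\theta$ is small.

\begin{lemma}[Corrugated Interface]\label{lem:wall}
Let $1\le2^j\le2\Lambda$, and put $L=2^jR$, $t=h/(8L^2)$ and $\delta=A_1L^2$. Let $S\subset\R^n$ be a cube of side $L$. Let $\phi^\pm$ be affine functions with $\|\nabla\phi^\pm-\beta\|\le CL$ and $2\delta\le\phi^+-\phi^-\le3\delta$ on $S$. Then there are random smooth functions $G:S\to\R$ and $\theta:S\to(0,2]$ such that:
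\begin{enumerate}
\item[(a)] $G=\phi^-$ where $\dist(\cdot,\partial S)\le t$, and $G=\phi^+$ where $\dist(\cdot,\partial S)\ge2t$;
\item[(b)] $|G-\phi^-|\le4\delta$ and $\|\nabla^3G\|\le C\Lambda^{18}R^{-4}$;
\item[(c)] at every point of $S$, $\ \E\big[\|\theta\nabla G-\beta\|^2+h^2\|\theta\nabla^2G\|^2\big]\le C2^{j/2}L^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Note that $t\le L/8$, and that $\delta/t=8A_1L^4/h\le1$ for small $h$. Choose a smooth $\chi:S\to[0,1]$ that equals $0$ and $1$ on the two regions in (a), respectively, with $\|\nabla^i\chi\|\le Ct^{-i}$ for $i\le3$. Let $U$ be uniform on $[0,1]$, and define $\psi:S\to\R^3$ by
\[
\psi_1=\phi^-/\delta+U,\qquad\psi_2=\phi^+/\delta+U,\qquad\psi_3=\psi_1-2+13\chi.
\]
Then $2\le\psi_2-\psi_1\le3$ and $\|\nabla^i\psi\|\le C\delta^{-i}$ for $i=1,2,3$. With $\med$ denoting the median, put
\[
g(p)=\tfrac12\med\big(p_1,p_2,\lfloor p_3\rfloor\big)+\tfrac12\med\big(p_1,p_2,\lfloor p_3\rfloor-5\big),\qquad p\in\R^3.
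\]
Let $\eta=\eta_0^{24}$ be a probability density, where $\eta_0\ge0$ is smooth, even and supported in the open unit ball. Then $\|\nabla\eta\|\le C\eta^{23/24}$. Set $K=L^6/h^2=2^{6j}$ and
\[
g_K=g*\big(K^3\eta(K\,\cdot)\big),\qquad s=\sum_{a=1}^3\partial_ag_K,\qquad G=\delta\,(g_K(\psi)-U),\qquad\theta=1/s(\psi).
\]

On the open unit ball about $\psi(x)$ we have $0<p_2-p_1<5$. Hence $p_1\le g\le p_2$ there, which gives the first part of (b). On this ball $g=p_1$ if $\chi(x)=0$, and $g=p_2$ if $\chi(x)=1$. Since $\eta$ is even, (a) follows. Moreover, at least one of the integers $\lfloor p_3\rfloor$ and $\lfloor p_3\rfloor-5$ lies outside $[p_1,p_2]$, so $\partial_1g+\partial_2g\ge\frac12$ almost everywhere on the ball.

The function $g$ is nondecreasing in each variable, so each $\partial_ag$ is a nonnegative measure. It follows that $s(\psi)\ge\frac12$ and $0<\theta\le2$. Since $g$ has bounded oscillation on unit cubes, the measure $\mu=\sum_a\partial_ag$ gives mass at most $CK^{-2}$ to each ball of radius $1/K$. Thus $\|\nabla^ig_K\|\le CK^i$ for $i=1,2,3$. The chain rule gives $\|\nabla^3G\|\le CK^3\delta^{-2}$, which completes (b). At $p=\psi(x)$, H\"older's inequality and $s\ge\frac12$ give
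\begin{equation}\label{eq:loglip}
\|\nabla^2g_K(p)\|\le CK^4\int\eta(K(p-p'))^{23/24}\mu(dp')\le CK^4(K^{-3}s)^{23/24}(K^{-2})^{1/24}\le CK^{25/24}s.
\end{equation}

Fix $x$, and let $\Omega$ be the event that some $\psi_a(x)$ is within $1/K$ of an integer. Its probability is at most $6/K$. Outside $\Omega$, the function $g$ is affine and independent of $p_3$ on the ball of radius $1/K$ about $\psi(x)$. In that case $\partial_3g_K$ and $\nabla^2g_K$ vanish at $\psi(x)$. Now $\theta\nabla G$ is the convex combination of $\nabla\phi^-$, $\nabla\phi^+$ and $\nabla\phi^-+13\delta\nabla\chi$ with weights $\partial_ag_K/s$. Using also \eqref{eq:loglip}, we obtain
\[
\|\theta\nabla G-\beta\|\le CL+C\frac{L^4}{h}\mathbf 1_\Omega,\qquad\|\theta\nabla^2G\|\le C\frac{K^{25/24}}{L^2}\mathbf 1_\Omega.
\]
The expectation in (c) is therefore at most
\[
C\Big(L^2+\frac{L^8}{h^2K}+\frac{h^2K^{13/12}}{L^4}\Big)\le CL^2K^{1/12}=C2^{j/2}L^2.\qedhere
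\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We construct random parameters such that
\begin{equation}\label{eq:pointwise}
\E\,\mathcal R(x)\le Ch^{8/3}\qquad\text{for every }x\in\M.
\end{equation}
Integrating against $\nu$ and choosing a realisation then proves the theorem.

Choose $J$ with $\Lambda\le2^J<2\Lambda$. For $0\le j\le J$, let $L_j,t_j,\delta_j$ be as in Lemma~\ref{lem:wall}. Take nested dyadic grids of sides $L_0,\dots,L_J$, all translated by one uniform random vector in $[0,L_J)^n$. To a cube $S$ with centre $x_S$ we attach an affine function $\phi_S$ with gradient $\beta(x_S)$, choosing the additive constants from the top level down.

At level $J$, take $\phi_S(x_S)=0$, $G_S=\phi_S$ and $\theta_S=1$. If $S$ has level $j<J$ and parent $S'$, then $\phi_S-\phi_{S'}$ has oscillation at most $\delta_j$ on $S$. Choose the constant so that this difference lies in $[2\delta_j,3\delta_j]$ on $S$. Let $(G_S,\theta_S)$ be given by Lemma~\ref{lem:wall} with $\phi^-=\phi_{S'}$ and $\phi^+=\phi_S$, using randomness independent of the translation. Writing $S_j$ for the level-$j$ cube that contains $x$, set
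\[
l(x)=\phi_{S_J}(x)+\sum_{j<J}\big(G_{S_j}-\phi_{S_{j+1}}\big)(x).
\]
Each summand vanishes near the boundary of its cube. So $l$ is smooth inside each level-$J$ cube, and $|l|\le C$.

Let $D_j(x)=\dist(x,\partial S_j)$, which is nondecreasing in $j$. Let $j(x)$ be the least $j<J$ with $D_j(x)\ge t_j$, or $J$ if there is none. For $i<j(x)$, the $i$-th summand vanishes near $x$. For $j(x)<i<J$ we have $D_i(x)\ge t_{j(x)}>2t_i$, so the $i$-th summand equals $\phi_{S_i}-\phi_{S_{i+1}}$ near $x$. Hence, if $D_J(x)>0$, the sum telescopes to $l=G_{S_{j(x)}}$ near $x$.

Set $\theta(x)=0$ if $D_J(x)\le\Lambda h$, and $\theta(x)=\theta_{S_{j(x)}}(x)$ otherwise. The first case has probability at most $C\Lambda h/L_J\le CR^2$, and in it $\mathcal R(x)\le Ch^2$. In the second case, Taylor's formula, \eqref{eq:Q} and Lemmas~\ref{lem:tilt} and~\ref{lem:wall}(b) give
\[
h^{-2}\mathcal R(x)\le C\big(\|\theta\nabla l-\beta\|^2+h^2\|\theta\nabla^2l\|^2\big)(x)+Ch^4\Lambda^{36}R^{-8}.
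\]
The last term is $o(R^2)$. For $j\ge1$, the event $j(x)=j$ implies $D_{j-1}(x)<t_{j-1}$, so its probability is at most $Ct_{j-1}/L_{j-1}\le C8^{-j}$. Conditioning on the translation and applying Lemma~\ref{lem:wall}(c), we conclude that
\[
h^{-2}\,\E\,\mathcal R(x)\le CR^2+C\sum_{j=0}^J8^{-j}\,2^{j/2}\,4^jR^2\le CR^2=Ch^{2/3}.\qedhere
\]
\end{proof}

\subsection{Integrable Drifts and Several Orderings}\label{app:other}

\begin{proof}[Proof of Theorem~\ref{thm:cycle}(i)]
Let $x$ be a point with $s=\|\beta(x)\|>0$. Take normal coordinates at $x$ whose last axis points along $\beta(x)$. The form $\tilde\omega$ with coefficients $\omega_i(s\xi)/s$ is integrable and equals $d\xi_d$ at the origin. Its derivatives of each order are bounded on a fixed ball, uniformly in $x$.

By Frobenius' theorem, its leaves near the origin are graphs over the first $d-1$ coordinates. They are found by solving ordinary differential equations along rays, with uniformly bounded data. Label each leaf by its height on the last axis. On a smaller fixed ball this gives $\tilde\omega=\tilde\theta\,d\tilde l$, with $\frac12\le\tilde\theta\le2$ and $\|\tilde l\|_{C^2}\le C$. Put $l_x=s^2\tilde l(\cdot/s)$ and $\theta_x=\tilde\theta(\cdot/s)$. Then $\omega=\theta_x\,dl_x$ and $\|l_x\|_{C^2}\le C$ on the geodesic ball of radius $r(x)=c_1\|\beta(x)\|$ about $x$, for a fixed small $c_1$.

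By Vitali's lemma, the set $\{\|\beta\|\ge\sqrt h\}$ is covered by finitely many such balls $B_i$, centred in that set, whose concentric fifths are disjoint. Their radii satisfy $r_i\ge c_1\sqrt h$ and $\sum_ir_i^d\le C$. On the cell $B_i\setminus\bigcup_{i'<i}B_{i'}$, use the pair $(l_x,\theta_x)$ belonging to $B_i$. Put $l=\theta=0$ outside all the balls. Finally, reset $\theta$ to zero within geodesic distance $2\Lambda h$ of each sphere $\partial B_i$.

If $\theta(x)\ne0$, then $B(x,\Lambda h)$ lies in one cell and $|f_x(y)|\le C\|y-x\|^2$ on it, so $\mathcal R(x)\le Ch^4$. Outside the balls, $\mathcal R\le Ch^3$. The neighbourhood of $\partial B_i$ has $\nu$-measure at most $C\Lambda h\,r_i^{d-1}$ by \eqref{eq:resolve}, and $\|\beta\|\le Cr_i$ on it. Lemma~\ref{lem:tilt} now gives
\[
\mathcal E_\eps(P)\le Ch+C\Lambda h\sum_ir_i^{d+1}\le C\Lambda h.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:multi}]
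Take $k$ independently and uniformly translated grids of side $L=(\Lambda h)^{k/(k+2)}$ in $\R^n$. On each cube $S$ of the $i$-th grid, put $l_i(y)=\beta(x_S)\cdot(y-x_S)$. Set $\theta_i(x)=1$ for the first grid, if any, whose faces are all farther than $\Lambda h$ from $x$. Set the other $\theta_i(x)$ to zero. The probability that there is no such grid is at most $C_k(\Lambda h/L)^k$. Lemma~\ref{lem:tilt} gives $h^{-2}\E\,\mathcal R(x)\le CL^2+C_k(\Lambda h/L)^k\le C_k(\Lambda h)^{2k/(k+2)}$.
\end{proof}

\subsection{Local Consequences of a Small Error}\label{app:local}

From now until Appendix~\ref{app:path}, the ODK is arbitrary. We first extract from it a function that is nearly affine on the scale $h$, in the direction of $\beta$, wherever the error is small.

\begin{lemma}[Local Linearity]\label{lem:local}
Fix a compact set $V\subset\{b\ne0\}$ and $K\ge1$. For $y\in V$ define $e(y)\ge h$ by
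\[
e(y)^2=h^2+h^{-d-2}\int_{B(y,6Kh)}H^2\,d\nu.
\]
Then $\int_Ve^2\,d\mathrm{vol}\le C(h^2+\mathcal H_\eps(P))$, and there is a function $\hat l:V\to\R$ with the following property. Let $y_1,\dots,y_6\in V$, not necessarily distinct, have mutual distances at most $Kh$, and suppose that $\bar e=\sum_ie(y_i)\le c$. Then there is $\vartheta\in\R$ such that
\[
\big|\vartheta\,(\hat l(y_i)-\hat l(y_j))-\beta(y_1)\cdot(y_i-y_j)\big|\le Ch\bar e\qquad\text{for all }i,j.
\]
The constants may depend on $V$ and $K$.
\end{lemma}
\begin{proof}
The integral bound is Fubini's theorem. Write $[u]=\min(1,|u|)$, which is subadditive. For some real numbers $a(x)$ and $\gamma(x)$,
\[
F_x(z):=\log\frac{dP_x}{dQ_x}(z)=F^0_x(z)+\frac{\gamma(x)}h\|z-x\|^2,\qquad F^0_x(z)=\theta(x)l(z)+a(x)-\beta(x)\cdot(z-x).
\]
Since $(1-e^{F/2})^2\ge c[F]^2\ge ch^2[F/h]^2$, the density bound in \eqref{eq:Q} gives
\begin{equation}\label{eq:hell}
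h^{-d}\int_{B(x,8Kh)}[F_x/h]^2\,d\nu\le C\,H(x)^2/h^2.
\end{equation}

Fix $y\in V$. A point $z\in\M$ within $O(h)$ of $y$ has the form $y+h\xi+O(h^2)$, where $h\xi$ is the projection of $z-y$ onto $T_y\M$. We call $\xi$ its coordinate. By \eqref{eq:resolve}, the points whose coordinates lie in a ball of fixed radius have $\nu$-measure of order $h^d$.

\emph{Step 1: the quadratic term is small.} As $d\ge2$, there is a unit vector $v\in T_y\M$ orthogonal to $\beta(y)$. By averaging, choose $x'$ with coordinate $\zeta'$ such that $\|\zeta'-4Kv\|\le K$ and $H(x')\le Che(y)$. Let $x\in B(y,2Kh)$ have coordinate $\zeta$, so that $v\cdot(\zeta'-\zeta)\ge1$. Write $\gamma=\gamma(x)$ and $\gamma'=\gamma(x')$. Choose $\alpha,\alpha'$ with $\max(|\alpha|,|\alpha'|)=1$ and $\alpha\theta(x)=\alpha'\theta(x')$. This choice eliminates $l$: for $\|\xi\|\le1$,
\[
h^{-1}(\alpha F_x-\alpha'F_{x'})(z)=\Pi(\xi)+O\big(h(1+|\alpha\gamma|+|\alpha'\gamma'|)\big),
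\]
where
\[
\Pi(\xi)=\alpha\gamma\|\xi-\zeta\|^2-\alpha'\gamma'\|\xi-\zeta'\|^2-(\alpha-\alpha')\beta(y)\cdot\xi+\text{constant}.
\]
Let $\|\Pi\|$ be its supremum norm on the unit ball. The quadratic coefficient shows that $|\alpha\gamma-\alpha'\gamma'|\le C\|\Pi\|$. The $v$-component of the linear coefficient then gives $|\alpha\gamma|+|\alpha'\gamma'|\le C\|\Pi\|$. Since $\|\beta(y)\|\ge c$, the linear coefficient also gives $|\alpha-\alpha'|\le C\|\Pi\|$. If $\|\Pi\|$ is below a small constant, it follows that $|\alpha|\ge\frac12$. So in all cases $[\gamma]\le C[\|\Pi\|]$.

A quadratic polynomial satisfies $|\Pi|\ge\|\Pi\|/2$ on some ball of fixed radius inside the unit ball. For small $h$, on that ball we have $\|\Pi\|/4\le|F_x|/h+|F_{x'}|/h+Ch$. Truncate, square, integrate and use \eqref{eq:hell}. The result is $[\gamma(x)]\le C(e(y)+H(x)/h)$. Combining this with \eqref{eq:hell} once more gives
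\begin{equation}\label{eq:double}
h^{-2d}\iint_{B(y,2Kh)^2}[F_x^0(z)/h]^2\,\nu(dz)\,\nu(dx)\le Ce(y)^2.
\end{equation}

\emph{Step 2: interpolation.} Take a regular simplex inscribed in the unit sphere of $T_y\M$. By \eqref{eq:double}, there are points $z_0,\dots,z_d$, with coordinates within a small fixed distance of its vertices, such that
\[
h^{-d}\int_{B(y,2Kh)}[F^0_x(z_i)/h]^2\,\nu(dx)\le Ce(y)^2\qquad(0\le i\le d).
\]
The origin is a convex combination of their coordinates, with weights $\lambda_i$, so $\sum_i\lambda_iz_i=y+O(h^2)$. Define
\[
\hat l(y)=\sum_i\lambda_il(z_i),\qquad\hat F_x(y)=\theta(x)\hat l(y)+a(x)-\beta(x)\cdot(y-x).
\]
Then $\hat F_x(y)=\sum_i\lambda_iF^0_x(z_i)+O(h^2)$, and hence $h^{-d}\int_{B(y,2Kh)}[\hat F_x(y)/h]^2\,\nu(dx)\le Ce(y)^2$.

\emph{Step 3: a common centre.} The ball $B(y_1,Kh)$ lies in every $B(y_i,2Kh)$. It therefore contains a point $x$ with $\sum_i[\hat F_x(y_i)/h]^2\le C\bar e^2$. If $\bar e$ is small, this says that $|\hat F_x(y_i)|\le Ch\bar e$ for each $i$. Subtract these relations and take $\vartheta=\theta(x)$. Replacing $\beta(x)$ by $\beta(y_1)$ costs $O(h^2)$, which is $O(h\bar e)$.
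\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cycle}(ii)]
Let $\Gamma:\R/\mathbb Z\to\M$ be a cycle, and let $\pi$ be the nearest-point projection onto $\M$. For $z$ uniform in a small ball about $0\in\R^n$, the curves $\Gamma_z=\pi(\Gamma+z)$ are uniformly Lipschitz and satisfy $\beta\cdot\dot\Gamma_z\ge c$. They lie in a compact set $V\subset\{b\ne0\}$. Let $N=\lceil1/h\rceil$ and $y_j=\Gamma_z(j/N)$. Since $\pi$ is a submersion, the $y_j$ have uniformly bounded densities.

Suppose that all the $e(y_j)$ were below a small constant. Lemma~\ref{lem:local}, applied to three consecutive points, would show that consecutive increments of $\hat l(y_j)$ are nonzero and have the same sign. This is impossible on a closed curve. So $\max_je(y_j)\ge c$ for every $z$. The definition of $e$ then gives $\|H\|_{L^\infty(\nu)}\ge ch$. Taking the expectation of $\sum_je(y_j)^2$ gives $N\int_Ve^2\,d\mathrm{vol}\ge c$, and hence $\mathcal H_\eps(P)\ge ch$.
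\end{proof}

\subsection{The Lower Bound}\label{app:lower}

The next lemma bounds how far the level sets can move between two adjacent transversals. Its linear term pays both for breaks and for crowding of the level sets. Let $\Phi(u)=\min(1,\max(0,u))$.

\begin{lemma}[Transport of Level Sets]\label{lem:column}
Let $N\ge1$ be an integer. Let $u,\tilde u:[-1,N+1]\to\R$ be continuous and affine on each cell $[j,j+1]$, and write $\Delta_j=u(j+1)-u(j)$. Let $e_0,\dots,e_{N-1}\ge0$ and $E=\sum_je_j^2$. Suppose that, whenever $e_j\le\frac12$,
\begin{equation}\label{eq:good}
\Delta_j\ne0,\qquad|\Delta_{j\pm1}-\Delta_j|\le e_j|\Delta_j|,\qquad|\tilde u-u|\le e_j|\Delta_j|\ \text{ on }[j,j+1].
\end{equation}
Suppose also that $\{z\in[0,N]:0<u(z)<1\}$ has length at least $N/4$. Then, for an absolute constant $C$,
\[
\int_0^N|\Phi(\tilde u)-\Phi(u)|\,dz\le C\big(E+\sqrt{E/N}\big).
\]
\end{lemma}
\begin{proof}
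Call a cell good if $e_j\le\frac12$. The number $B$ of bad cells is at most $4E$, and each contributes at most $1$ to the integral.

The integrand is the length of the set of levels $r\in[0,1]$ between $u(z)$ and $\tilde u(z)$. On a good cell, such a level satisfies $|u(z)-r|\le e_j|\Delta_j|$. For fixed $r$, this confines $z$ to a set of length at most $2e_j$. It also forces $r\in u([j-1,j+2])$, because $\Delta_{j\pm1}$ have the sign of $\Delta_j$ and modulus at least $|\Delta_j|/2$. So a good cell contributes at most $2e_jw_j$, where $w_j\le1$ is the length of $[0,1]\cap u([j-1,j+2])$.

On a run of consecutive good cells, together with its two neighbours, $u$ is strictly monotone. Thus $\sum w_j\le3$ over each run. There are at most $B+1$ maximal runs, so by Cauchy--Schwarz the integral is at most
\begin{equation}\label{eq:runs}
B+2\sqrt{3E(B+1)\max_jw_j}.
\end{equation}
If $B\ge1$, then $B+1\le8E$, and \eqref{eq:runs} is at most $14E$.

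If $B=0$, then $u$ is monotone. By the last hypothesis, some cell $j_1\in\{0,\dots,N-1\}$ has an image that meets $[0,1]$ and has $|\Delta_{j_1}|\le4/N$. Let $j_2\in\{-1,\dots,N\}$ be any cell whose image meets $[0,1]$. The cells strictly between $j_1$ and $j_2$ have images inside $[0,1]$, so their increments have total modulus at most $1$. By \eqref{eq:good},
\[
\big||\Delta_{j\pm1}|^{1/2}-|\Delta_j|^{1/2}\big|\le e_j|\Delta_j|^{1/2}.
\]
Summing from $j_1$ towards $j_2$ and applying Cauchy--Schwarz gives $|\Delta_{j_2}|^{1/2}\le2/\sqrt N+\sqrt{E(1+4/N)}$. Hence $\max_jw_j\le C(E+1/N)$, and \eqref{eq:runs} gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: a lattice around a commutator loop.} At a point where $\omega\wedge d\omega\ne0$, we have $\omega\ne0$, and $d\omega$ does not vanish on $\ker\omega$. So near this point there are smooth fields $X,Y$ with $\omega(X)=\omega(Y)=0$ whose bracket $Z=[X,Y]$ satisfies $\omega(Z)\ge c$ on a compact neighbourhood $V$.

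Let $N=\lfloor h^{-1/3}\rfloor$, $s=N^{-3}\asymp h$ and $M=4N^2$. Flow along $X$, $Y$, $-X$ and $-Y$ in turn, each for time $1/N$. For $0\le i\le M$, let $\Psi_i$ be the map obtained after total time $is$. On a smaller fixed neighbourhood, these maps are bounded in $C^2$ and within $O(1/N)$ of the identity in $C^1$. If $\varphi_t$ denotes the flow of $Z$, Taylor expansion gives the commutator formula $\Psi_M=\varphi_{Ns}+O(N^{-3})$.

Choose $y$ uniformly in a small fixed ball about our point, and put
\[
y_{i,j}=\Psi_i(\varphi_{js}(y)),\qquad0\le i\le M,\quad-1\le j\le2N+1.
\]
These points lie in $V$ and have uniformly bounded densities. Neighbouring points are $O(h)$ apart, and
\begin{equation}\label{eq:geometry}
\begin{aligned}
\beta(y_{i,j})\cdot(y_{i,j+1}-y_{i,j})&\ge ch,&\qquad\|y_{i,j+1}-2y_{i,j}+y_{i,j-1}\|&\le Ch^2,\\
|\beta(y_{i,j})\cdot(y_{i+1,j}-y_{i,j})|&\le Ch^2,&\|y_{M,j}-y_{0,j+N}\|&\le Ch\quad(0\le j\le N).
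\end{aligned}
\end{equation}
Apply Lemma~\ref{lem:local} with a fixed $K$ that is large compared with these constants. It suffices to show that $\int_Ve^2\,d\mathrm{vol}>\lambda N^{-2}$ for some fixed $\lambda>0$, because $N^{-2}\ge h^{2/3}\gg h^2$.

Suppose not, where $\lambda\le1$ will be chosen below. The constants that follow do not depend on $\lambda$. By Markov's inequality, we can fix $y$ so that
\begin{equation}\label{eq:budget}
\sum_{i,j}e(y_{i,j})^2\le C\lambda N,\qquad\sum_j\big(e(y_{0,j})^2+e(y_{M,j})^2\big)\le C\lambda/N,\qquad\sum_je(y_{1,j})^2\le C\lambda/N.
\end{equation}

\emph{Step 2: adjacent columns.} Let $u_i$ be the piecewise affine function with $u_i(j)=\hat l(y_{i,j})$, and let $\Delta_{i,j}=u_i(j+1)-u_i(j)$. For $0\le i<M$ and $0\le j<2N$, let $\bar e_{i,j}$ be the sum of $e$ over the six points
\[
y_{i,j},\quad y_{i,j-1},\quad y_{i,j+1},\quad y_{i,j+2},\quad y_{i+1,j},\quad y_{i+1,j+1}.
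\]
If $\bar e_{i,j}$ is below a small constant, then Lemma~\ref{lem:local}, \eqref{eq:geometry} and $e\ge h$ give a number $\vartheta$ with
\[
\vartheta\Delta_{i,j}\ge ch,\qquad|\vartheta(\Delta_{i,j\pm1}-\Delta_{i,j})|\le Ch\bar e_{i,j},\qquad|\vartheta(u_{i+1}-u_i)|\le Ch\bar e_{i,j}\ \text{ on }[j,j+1].
\]
Put $e_{i,j}=A_2\bar e_{i,j}$ with $A_2$ a large constant. Then \eqref{eq:good} holds for the pair $(u_i,u_{i+1})$ whenever $e_{i,j}\le\frac12$. These conditions are unchanged if $\hat l$ is composed with a non-constant affine map. The sums $E_i=\sum_{j=0}^{N-1}e_{i,j}^2$ satisfy $\sum_iE_i\le C\lambda N$.

\emph{Step 3: the first and last columns.} By \eqref{eq:budget} and Cauchy--Schwarz, $\sum_{j=0}^{2N-1}e_{0,j}\le C\sqrt\lambda$. For small $\lambda$, it follows that $\Delta_{0,j}/\Delta_{0,0}=1+O(\sqrt\lambda)$ for $0\le j\le2N$. Normalise $\hat l$ affinely so that $u_0(0)=0$ and $u_0(N)=1$. Then $u_0$ is increasing on $[0,2N+1]$, with increments $(1+O(\sqrt\lambda))/N$.

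For $0\le j\le N$, apply Lemma~\ref{lem:local} to $y_{0,j+N}$, $y_{0,j+N+1}$ and $y_{M,j}$, at which $e$ is small by \eqref{eq:budget}. With \eqref{eq:geometry}, this gives $|u_M(j)-u_0(j+N)|\le C\Delta_{0,j+N}\le C/N$. Hence $u_M\ge1-C/N$ on $[0,N]$. The quantities
\[
W_i=\frac1N\int_0^N\Big|\Phi(u_i(z))-\frac zN\Big|\,dz
\]
therefore satisfy $W_0\le C\sqrt\lambda$ and $W_M\ge\frac12-C/N$.

\emph{Step 4: the level sets cannot move that far.} Suppose that $W_i\le\frac1{16}$. On $[N/4,3N/4]$, the integrand defining $W_i$ is at least $\frac14$ wherever $u_i\notin(0,1)$. So $0<u_i<1$ on a set of length at least $N/4$, and Lemma~\ref{lem:column} gives
\[
W_{i+1}\le W_i+\frac CN\big(E_i+\sqrt{E_i/N}\big).
\]
By Cauchy--Schwarz and $M=4N^2$, the sum of these increments over all $i<M$ is at most
\[
\frac CN\big(\lambda N+\sqrt{M\lambda}\big)\le C\sqrt\lambda.
\]
Fix $\lambda$ so small that this bound and the bound on $W_0$ add up to at most $\frac1{16}$. Induction on $i$ gives $W_M\le\frac1{16}$, which contradicts Step 3 when $\eps$ is small.
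\end{proof}

\subsection{Path Laws}\label{app:path}

\begin{proof}[Proof of Theorem~\ref{thm:path}]
Let $p_x$ be the law of $X_\eps$ given $X_0=x$. For constant $\sigma$, the generator is a multiple of a generalised Laplacian. The heat kernel expansion \cite[Theorems 2.26 and 2.30]{BGV} then says that, for every $k$ and uniformly in $x$ and $y$,
\[
p_x(y)=(2\pi\sigma^2\eps)^{-d/2}\exp\Big(-\frac{\dist_\M(x,y)^2}{2\sigma^2\eps}\Big)\,u_k(\eps,x,y)+O(\eps^k).
\]
Here $u_k$ is smooth, is polynomial in $\eps$, and satisfies $u_k(0,x,y)=1+\beta(x)\cdot(y-x)+O(\|y-x\|^2)$.

Take $A$, and then $k$, large. Both $p_x$ and $Q_x$ give mass $O(h^{10})$ to the complement of $B(x,\Lambda h)$. Since $\dist_\M(x,y)^2=\|y-x\|^2+O(\|y-x\|^4)$, it follows that $dp_x/dQ_x=1+O(\eps\Lambda^4)$ on this ball. Everywhere, $\log(dp_x/dQ_x)\le C/\eps$. Writing the relative entropy as $\int(r\log r-r+1)\,dQ_x$ with $r=dp_x/dQ_x$, we obtain
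\begin{equation}\label{eq:euler}
\KL(p_x\|Q_x)\le C\eps^2\Lambda^8.
\end{equation}

By the chain rule, $\KL(\mathbb X_\eps\|\mathbb P_\eps)$ is the sum, over $0\le i<\lfloor T/\eps\rfloor$, of the expectation of $\KL(p_x\|P_x)$ at $x=X_{i\eps}$. The variational inequality $\int f\,dp\le\KL(p\|Q)+\log\int e^f\,dQ$, with $f=\log(dQ_x/dP_x)$, gives
\[
\KL(p_x\|P_x)\le2\,\KL(p_x\|Q_x)+\mathcal R(x).
\]
For the random parameters of Appendix~\ref{app:upper}, the bounds \eqref{eq:pointwise} and \eqref{eq:euler} now show that the expected path entropy is at most $C\eps^{1/3}$. Choosing a realisation and smoothing it proves (i).

For (ii), the triangle inequality for the Hellinger distance gives $H(x)^2\le2\,\KL(p_x\|P_x)+2\,\KL(p_x\|Q_x)$. The transition density of $X$ is continuous and positive, so the density of $X_t$ is bounded below for $t\in[T/2,T]$. Keeping only these times in the chain rule gives
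\[
\KL(\mathbb X_\eps\|\mathbb P_\eps)\ge c\,\mathcal H_\eps(P)-C\eps\Lambda^8,
\]
and Theorem~\ref{thm:lower} completes the proof.
\end{proof}

\end{document}
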